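\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
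\allowdisplaybreaks

\title{Optimal Updatable Summaries for Exact Recovery\\ in the Hypergraph SBM with Polynomial Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The similarity matrix of a hypergraph counts the hyperedges through each pair of vertices. Gaudio and Joshi studied it as a compact substitute for the hypergraph in community detection. We ask how compact such a substitute can be. We consider the $d$-uniform hypergraph stochastic block model with two equal communities, fixed $d\ge3$, $\Theta(n^\nu)$ hyperedges for some $\nu>1$, and a signal strength that exceeds the exact recovery threshold by a constant factor. We allow any \emph{updatable summary}, meaning any function of the hypergraph that can be maintained as hyperedges are inserted. All linear sketches are examples. Outside explicit boundary values of the parameters, we determine the number of bits needed for exact recovery up to a factor $1+o(1)$, and we attain it with a polynomial-time decoder.

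The answer has a phase transition at $\nu^*=2-\frac{d-2}{d2^{d-3}-1}$. For $\nu\le\nu^*$, a random sample of the hyperedges is optimal. For $\nu\ge\nu^*$, $\nu\ne2$, and a signal above the min-bisection threshold, a subsampled similarity matrix is optimal. For weaker signals, our optimal summaries also record sets of more than two vertices.
\end{abstract}

\section{Introduction}
In community detection, one observes a network and looks for a hidden partition of its vertices. When interactions involve more than two vertices, the standard test case is the \emph{hypergraph stochastic block model} (HSBM) \cite{GD14}. Fix $d\ge3$, let $n$ be even, and let $\cE=\binom{[n]}d$. To sample $G\sim\mathrm{HSBM}(d,n,p,q)$, draw $\sigma$ uniformly from the balanced vectors in $\{\pm1\}^n$. Then include each $e\in\cE$ independently, with probability $p$ if $\sigma$ is constant on $e$ and with probability $q<p$ otherwise. An estimator $\hat\sigma$ achieves \emph{exact recovery} if $\PP(\hat\sigma\in\{\pm\sigma\})\to1$.

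A hypergraph may have order $n^d$ hyperedges. A common way to avoid storing them is to keep only the \emph{similarity matrix} $W$, with entries $W_{uv}=|\{e\in G:u,v\in e\}|$ for $u\ne v$. For logarithmic degrees, Kim, Bandeira and Goemans \cite{KBG18} found the threshold for exact recovery from $G$, and also the threshold for the min-bisection estimator on $W$. Gaudio and Joshi \cite{GJ23} proved that a semidefinite program and a spectral method both reach the latter. Their starting point was a question about storage: which representations are smaller than $G$ and still permit exact recovery? They offered $W$ as one candidate.

For logarithmic degrees, $W$ turns out to determine $G$ \cite{BGP24}, so it discards nothing. For larger degrees with $p/q$ bounded away from $1$, one can simply subsample to $O(n\log n)$ hyperedges \cite{GJ23}. Storage is a real obstacle when the degrees are polynomial and the signal is close to the threshold. We therefore assume throughout that, for constants $\nu\in(1,d]$ and $I>1$,
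\begin{equation}\label{eq:regime}
q=\Theta(n^{\nu-d}),\qquad \limsup_n q<1,\qquad
I_n:=\frac{\binom{n-1}{d-1}(p-q)^2}{2^{d+1}q(1-q)\log n}\longrightarrow I .
\end{equation}
Thus $G$ has about $m:=q\binom nd=\Theta(n^\nu)$ hyperedges. When $q\to0$, $I_n$ is asymptotic to the signal strength $I_{\mathrm{full}}$ of \cite{KBG18,GJ23}, whose critical value is $1$.

The representation must be restricted in some way, or one could store the $n$ bits of the answer. We keep just one property of the similarity matrix: it can be built one hyperedge at a time.

\begin{definition}[\textbf{Updatable summary}]
A \emph{summary} of \emph{size} $s$ is a map $\Phi$ from $d$-uniform hypergraphs on $[n]$ to a set of at most $2^s$ values. It is \emph{updatable} if $\Phi(G\cup\{e\})$ is determined by $\Phi(G)$ and $e$ whenever $e\notin G$. The map may depend on $n,d,p,q$ and on randomness that is independent of $(\sigma,G)$. This randomness is known to the decoder and does not count towards the size.
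\end{definition}

Every linear sketch $\sum_{e\in G}g_e$, with the $g_e$ in a finite abelian group, is updatable. So are the similarity matrix, the adjacency matrix, hash-based samples of hyperedges, and Bloom filters. The storage question now has a precise form:
\begin{center}
\emph{How small can an updatable summary be if it permits exact recovery,\\ and when is the similarity matrix the right thing to store?}
\end{center}

\subsection{Our Contributions}
Under \eqref{eq:regime}, we answer both questions to first order, apart from the boundary cases listed in Remark \ref{rem:boundary}. The signal splits into parts carried by vertex sets of each even size $k\le d$. The share of size $k$ is
\[
w_k=2^{-(d-2)}\binom{d-1}{k-1},\qquad\text{and we write}\qquad w_{\le x}=\sum_{k\le x,\ k\text{ even}}w_k .
\]
Here $w_{\le0}=0$ and $w_{\le d}=1$. A second-order expansion shows that $Iw_2=1$ is the form taken by the min-bisection threshold of \cite{KBG18,GJ23} as $p/q\to1$, and we use the same name for it.

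If sets of size less than $\nu$ carry enough signal, it is optimal to count the hyperedges through such sets, using the smallest sets first (Theorem \ref{thm:count}). If sets of size greater than $\nu$ are needed, it is optimal to list certain subsets of each hyperedge, chosen by a finite linear program (Theorem \ref{thm:list}). In both cases a summary that is smaller by any constant factor makes the success probability tend to zero. Table \ref{tab} gives the outcome above the min-bisection threshold.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Density & An optimal summary & Size in bits\\ \hline\hline
$1<\nu\le\nu^*$ & a sample of the hyperedges & $\frac1I(d-\nu)\,m\log_2n$\\ \hline
$\nu^*\le\nu<2$ & the similarity matrix of a sample & $\frac1{Iw_2}\binom d2(2-\nu)\,m\log_2n$\\ \hline
$2<\nu\le d$ & a sample of the entries of the similarity matrix & $\frac1{Iw_2}\frac{\nu-2}2\binom n2\log_2n$\\ \hline
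\end{tabular}
\caption{Optimal summaries under \eqref{eq:regime} when $Iw_2>1$. Each one sets aside an arbitrarily small part of the data and of the space for an initial estimate.}\label{tab}
\end{table}

The min-bisection threshold thus has a meaning that does not refer to any particular estimator or representation. For $d\ge4$ and $\nu>2$, $\nu\neq4$, the optimal size jumps from $\Theta(n^2\log n)$ to $\Theta(n^{\min\{\nu,4\}}\log n)$ as $I$ drops just below $1/w_2$.

\paragraph*{Organization}
Section \ref{sec:results} states the theorems. Sections \ref{sec:upper} and \ref{sec:lower} outline the upper and lower bounds and derive the theorems from five intermediate statements. Section \ref{sec:discussion} lists open problems. The appendices prove the five statements.

\subsection{Further Related Work}
\paragraph{Recovery from projections.}
The similarity matrix arises by truncating the log-likelihood at degree two \cite{KBG18,LKC20}. Bresler, Guo, Polyanskiy and Yao \cite{BGPY25} showed that a homogeneous random hypergraph can be reconstructed from $W$ when $\nu<2d/(d+1)$, and not even partially when $\nu>2d/(d+1)$. These works fix the representation, whereas we optimize over it. For $d\ge4$, our transition $\nu^*$ is strictly larger than $2d/(d+1)$.

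\paragraph{Limited memory.}
Memory-limited algorithms for the graph SBM appear in \cite{YLP14}, and memory lower bounds for detecting planted structures appear in \cite{GHPS26}. The close relation between linear sketches and streaming algorithms that allow deletions is described in \cite{LNW14}.

\paragraph{Techniques.}
The sum of conditional mutual informations in Lemma \ref{lem:scales} is essentially the information cost introduced by Braverman, Garg and Woodruff for the coin problem \cite{BGW20}; see also \cite{BGL24}. They obtain $\Omega(\log n)$ bits per counter, and we need the exact constant. Lemma \ref{lem:info} is in the spirit of bounds on the Fisher information of short messages \cite{BHO20}. The overlap of two posterior samples is central to \cite{BGPY25}. Our refinement of the posterior is a relative of pinning \cite{Mon08} and of entropy-efficient decompositions \cite{Eld20}. Lemma \ref{lem:compare} adapts the interpolation proof of the Sudakov--Fernique inequality \cite{Cha05,NPV14}. The decoder uses sample splitting and local refinement, as in \cite{ABH16}.

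\subsection{Notation}
We identify a hypergraph with its set of hyperedges and with the indicator vector of that set. An \emph{even set} is a nonempty set of even size. Put $\sigma_S=\prod_{i\in S}\sigma_i$ and
\[
N_k=\binom{n-k}{d-k},\quad N=N_1,\quad \lambda_k=qN_k=\Theta(n^{\nu-k}),\quad a=\frac{p-q}{2^{d-1}},\quad \varsigma^2=q(1-q).
\]
The probability $p^\sigma_e$ of the hyperedge $e$ and the signal strength satisfy
\begin{equation}\label{eq:fourier}
p^\sigma_e=q+a+a\sum_{\text{even }S\subseteq e}\sigma_S,\qquad\qquad \frac{2^{d-2}a^2N}{2\varsigma^2}=I_n\log n .
\end{equation}
The letter $c$ denotes a small positive constant that may change from line to line. By \eqref{eq:fourier}, $a/\varsigma^2=O(n^{-c})$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\MI$ for mutual information. Logarithms are natural unless marked. We use \emph{w.h.p.} for probability $1-o(1)$, and \emph{w.o.p.} (with overwhelming probability) for probability $1-n^{-\omega(1)}$.

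\section{Main Results}\label{sec:results}
We say that \emph{the optimal size is $s_n$} if both of the following hold for every fixed $\epsilon>0$.
\begin{enumerate}
\item Some updatable summary of size at most $(1+\epsilon)s_n$ permits exact recovery in polynomial time.
\item For every updatable summary of size at most $(1-\epsilon)s_n$, every estimator based on it has $\PP(\hat\sigma\in\{\pm\sigma\})\to0$.
\end{enumerate}
For even $j<\nu$, let
\[
B_j=\frac{\nu-j}{2}\binom nj\log_2n .
\]
To first order, this many bits suffice to record the number of hyperedges through every $j$-set.

\begin{theorem}[\textbf{Counting regime}]\label{thm:count}
Assume \eqref{eq:regime}. Suppose that $Iw_{\le j-2}<1<Iw_{\le j}$ for an even integer $2\le j<\nu$. Then the optimal size is
\[
\frac{1/I-w_{\le j-2}}{w_j}\,B_j .
\]
\end{theorem}

For a family $\cT$ of subsets of $[d]$, say that $S$ is \emph{covered} if $S\subseteq T$ for some $T\in\cT$. Define
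\[
\cost(\cT)=\sum_{T\in\cT}(|T|-\nu)_+,\qquad\qquad
\gain(\cT)=\frac1{d2^{d-2}}\sum_{\text{covered even }S}|S| .
\]
For $x\in[0,1]$, let $\gamma(x)$ be the minimum of $\E\cost(\cT)$ over random families with $\E\gain(\cT)\ge x$. This is a linear program whose size depends only on $d$. The function $\gamma$ is continuous, convex and nondecreasing, and it is positive exactly when $x>w_{\le\nu}$.

\begin{theorem}[\textbf{Listing regime}]\label{thm:list}
Assume \eqref{eq:regime} and $Iw_{\le\nu}<1$. Then the optimal size is $\gamma(1/I)\,m\log_2n$.
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{eq:regime} and let $\nu^*=2-\frac{d-2}{d2^{d-3}-1}$. If $Iw_2>1$ and $\nu\ne2$, the optimal size is the one in Table \ref{tab}. The first row of the table holds for every $I>1$.
\end{corollary}

\begin{proof}
For $\nu>2$, apply Theorem \ref{thm:count} with $j=2$. Let $\nu<2$. A member of size $k\ge2$ costs $k-\nu$ and adds at most $k2^k/(d2^d)$ to the gain. The function $k\mapsto(1-\nu/k)2^{-k}$ is log-concave, so its minimum on $[2,d]$ is at an endpoint. Hence
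\[
\cost(\cT)\ge\min\{d2^{d-3}(2-\nu),\ d-\nu\}\cdot\gain(\cT).
\]
The first slope is the smaller one exactly when $\nu\ge\nu^*$. It is attained by the family of all pairs, which has gain $w_2$. The second is attained by $\{[d]\}$, which has gain $1$. Mix the better of these with the empty family and apply Theorem \ref{thm:list}.
\end{proof}

\begin{remark}\label{rem:boundary}
If Theorem \ref{thm:list} does not apply, there is a least even $j\le\nu$ with $Iw_{\le j}\ge1$. Theorem \ref{thm:count} then applies unless $j=\nu$ or $Iw_{\le j}=1$. We do not determine the optimal size in these two boundary cases.
\end{remark}

\begin{remark}
The optimum can be a hybrid. Let $d=4$, so that $\nu^*=12/7$ and $w_2=3/4$. Take $\nu^*<\nu<2$ and $1<I<4/3$. A family containing $[4]$ costs at least $4-\nu$. Any other family has gain at most $3/4$, and its cost is at least $8(2-\nu)$ times its gain. It is therefore optimal to list a fraction $4/I-3$ of the hyperedges and to keep the similarity matrix of the rest.
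\end{remark}

\section{Analysis of the Summaries}\label{sec:upper}
\paragraph*{Construction.}
Fix a small $\eta>0$. Independently make each $e\in\cE$ a \emph{pilot} with probability $\eta$, and let $W^0$ be the similarity matrix of the pilots in $G$. Put $\cS_e=\emptyset$ for pilots. Every other $e$ receives a family $\cS_e$ of even subsets of $e$, in one of two ways.
\begin{itemize}
\item \emph{Counting.} Fix an even $j<\nu$ and $f\in[0,1]$. Select each $j$-subset of $[n]$ independently with probability $f$. Let $\cS_e$ consist of the even subsets of $e$ that are selected or have size less than $j$. Put $F=w_{\le j-2}+fw_j$.
\item \emph{Listing.} Fix a random family $\cT$. Independently for each $e$, draw a copy of $\cT$ and map it to a family $\cT_e$ by a uniformly random bijection $[d]\to e$. Let $\cS_e$ consist of the even sets covered by $\cT_e$. Put $F=\E\gain(\cT)$.
\end{itemize}
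In both cases let $W_S=|\{e\in G:S\in\cS_e\}|$.

\begin{algorithm}\label{alg}
The input consists of the first $\lceil\eta n\rceil$ rows of $W^0$ and the counts $W_S$.
\begin{enumerate}
\item Subtract $\eta\big(qN_2+\frac{p-q}2\binom{n/2-2}{d-2}\big)$ from each off-diagonal entry of the given rows. Let $\tau$ be the sign vector of the top right singular vector of the result.
\item Return $\hat\sigma_v=\sgn\sum_{S\ni v}\tau_{S\setminus v}\big(W_S-(q+a)\,|\{e\in\cE:S\in\cS_e\}|\big)$ for each $v$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[\textbf{Correctness}]\label{lem:decode}
If $(1-\eta)IF>1$, then Algorithm \ref{alg} achieves exact recovery.
\end{lemma}

\begin{lemma}[\textbf{Size}]\label{lem:size}
W.h.p., the input of Algorithm \ref{alg} can be read in polynomial time from an updatable summary. Its size is $(f+O(\eta)+o(1))B_j$ for counting, and $(\E\cost(\cT)+O(\eta)+o(1))\,m\log_2n$ for listing.
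\end{lemma}

The upper bounds in Theorems \ref{thm:count} and \ref{thm:list} follow by choosing $f$, or an optimal $\cT$, with $F$ slightly above $1/I$, and then choosing $\eta$ small.

\section{Analysis of the Lower Bound}\label{sec:lower}
We fix the randomness of the summary and the estimator so as to maximize the success probability. Both are then deterministic. We use updatability in the following form, obtained by inserting the elements of $H$ one by one:
\begin{equation}\label{eq:update}
\Phi(G)=\Phi(G')\ \text{ and }\ H\cap(G\cup G')=\emptyset\quad\Longrightarrow\quad\Phi(G\cup H)=\Phi(G'\cup H).
\end{equation}

\paragraph*{Removing the communities.}
Let $r=(p-q)/(1-q)=O(n^{-c})$. Put each $e\in\cE$ into a set $R$ independently with probability $r$. Put each $e\notin R$ into a hypergraph $X$ independently with probability $q$. The pair $(R,X)$ is independent of $\sigma$. We obtain $G$ by adding to $X$ every $e\in R$ on which $\sigma$ is constant, and every other $e\in R$ independently with probability $q$. By \eqref{eq:update}, $\Phi(G)$ is determined by $\Phi(X)$, $R$ and $G\cap R$. In effect, the summary has to decide what to keep without knowing $\sigma$.

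Let $Z_e=\one\{e\notin R\}(X_e-q)/\varsigma$ and $Z_S=\sum_{e\supseteq S}Z_e$. For each vertex $v$, define a vector $x_v=x_v(X)$, indexed by the sets $T\subseteq[n]$ of odd size less than $d$, by
\[
x_{v,T}=(2^{d-2}N)^{-1/2}\,Z_{T\cup v}\,\one\{v\notin T\}.
\]
Let $x_v^{(k)}$ be its part with $|T|=k-1$, so that $\E|x_v^{(k)}|^2=(1-r)w_k$. The evidence in $X$ for changing the label of $v$ is essentially a multiple of $\sum_Tx_{v,T}\sigma_T$.

\begin{definition}
A \emph{view} of $\Phi$ is a function $Y$ of $(R,X)$ that determines $R$ and $\Phi(X)$. Let $\mu$ be the conditional law of $X$ given $Y$, and put
\[
\bar x_v=\E_\mu x_v,\qquad\qquad\rho(Y)=\frac1n\sum_v|\bar x_v|^2 .
\]
The view is \emph{stable} if there is a sequence $\epsilon_n\to0$ such that, w.h.p.\ over $Y$,
\[
\mu\big(|\ip{x_v-\bar x_v}{y}|>\epsilon_n\big)\le n^{-\omega(1)}\quad\text{uniformly over vertices $v$ and unit vectors $y$.}
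\]
\end{definition}

\paragraph*{From posterior means to exact recovery.}
The quantity $\rho(Y)$ is the share of the signal that the view retains on average. Exact recovery depends on events of polynomially small probability, which an average cannot control by itself. Stability closes this gap. It makes the overlaps of polynomially many posterior samples all equal to their means, up to $o(1)$. We can then compare the likelihoods of competing labelings with a Gaussian process, using the randomness of $\sigma$.

\begin{proposition}\label{prop:reduce}
Suppose an updatable summary has a stable view with $\rho(Y)\le\rho_0$ w.h.p., for a constant $0\le\rho_0<1/I$. Then every estimator based on the summary succeeds with probability $o(1)$.
\end{proposition}

\paragraph*{The price of retaining signal.}
In the listing regime, a large $\rho(Y)$ forces two posterior samples to share many subsets of hyperedges. Sharing a family $\cT$ has probability about $n^{-\cost(\cT)}$, and the summary must pay for these coincidences.

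\begin{proposition}\label{prop:list}
Let $\nu<d$. Suppose that $\cost(\cT)\ge A\gain(\cT)-A'$ for all families $\cT$, where $A>0$ and $A'$ are constants. Then every summary of size $s$ has a stable view with
$A\rho(Y)-A'\le s/(m\log_2n)+o(1)$ w.h.p.
\end{proposition}

In the counting regime, the final summary needs only a few significant bits of each count. The logarithm comes from updatability. The intermediate summaries must remember fluctuations at every time scale, and each doubling of the scale costs half a bit per count.

\begin{proposition}\label{prop:count}
Let $2\le j<\nu$ be even and let $f\ge0$ be a constant. Every updatable summary of size at most $fB_j$ has a stable view with $\rho(Y)\le w_{\le j-2}+fw_j+o(1)$ w.h.p.
\end{proposition}

Propositions \ref{prop:reduce} and \ref{prop:count} give the lower bound in Theorem \ref{thm:count}. For Theorem \ref{thm:list}, note that $Iw_{\le\nu}<1<I$ forces $\nu<d$. Let $x\mapsto Ax-A'$ be a supporting line of $\gamma$ at $1/I$. Then $A>0$ because $\gamma(1/I)>\gamma(0)$, and $\cost(\cT)\ge\gamma(\gain(\cT))\ge A\gain(\cT)-A'$. If $s\le(1-\epsilon)\gamma(1/I)m\log_2n$, Proposition \ref{prop:list} gives $\rho(Y)\le1/I-\epsilon\gamma(1/I)/A+o(1)$ w.h.p., and Proposition \ref{prop:reduce} applies.

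\section{Discussion and future work}\label{sec:discussion}
Under \eqref{eq:regime} and above the min-bisection threshold, pairwise counts are the most economical updatable record of the communities once $\nu\ge\nu^*$, $\nu\ne2$. For $\nu<\nu^*$, a list of whole hyperedges carries more signal per bit than a list of pairs. The following questions are not settled here.
\begin{enumerate}
\item What is the optimal size in the boundary cases of Remark \ref{rem:boundary}?
\item Our lower bounds use \eqref{eq:update}, so they do not cover algorithms whose memory depends on the order of the hyperedges. Do the same constants hold for one pass in a worst-case order?
\item Which families $\cT$ occur in optimal solutions of the linear program for general $d$?
\item What are the constants for more than two communities, or when $I$ grows polynomially?
\end{enumerate}

\begin{thebibliography}{BGPY25}\small
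\bibitem[ABH16]{ABH16} E.~Abbe, A.~S.~Bandeira and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inf. Theory} 62, 2016.
\bibitem[BGL+24]{BGL24} M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~P.~Woodruff and J.~Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.
\bibitem[BGP24]{BGP24} G.~Bresler, C.~Guo and Y.~Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. \emph{COLT}, 2024.
\bibitem[BGPY25]{BGPY25} G.~Bresler, C.~Guo, Y.~Polyanskiy and A.~Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.
\bibitem[BGW20]{BGW20} M.~Braverman, S.~Garg and D.~P.~Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.
\bibitem[BH\"O20]{BHO20} L.~P.~Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR} 21, 2020.
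\bibitem[Cha05]{Cha05} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem[Eld20]{Eld20} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem[GD14]{GD14} D.~Ghoshdastidar and A.~Dukkipati. Consistency of spectral partitioning of uniform hypergraphs under planted partition model. \emph{NeurIPS}, 2014.
\bibitem[GHPS26]{GHPS26} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem[GJ23]{GJ23} J.~Gaudio and N.~Joshi. Community detection in the hypergraph SBM: exact recovery given the similarity matrix. \emph{COLT}, 2023. arXiv:2208.12227.
\bibitem[KBG18]{KBG18} C.~Kim, A.~S.~Bandeira and M.~X.~Goemans. Stochastic block model for hypergraphs: statistical limits and a semidefinite programming approach. arXiv:1807.02884.
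\bibitem[LKC20]{LKC20} J.~Lee, D.~Kim and H.~W.~Chung. Robust hypergraph clustering via convex relaxation of truncated MLE. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.
\bibitem[LNW14]{LNW14} Y.~Li, H.~L.~Nguyen and D.~P.~Woodruff. Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}, 2014.
\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem[NPV14]{NPV14} I.~Nourdin, G.~Peccati and F.~Viens. Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124, 2014.
\bibitem[OD14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Tal96]{Tal96} M.~Talagrand. New concentration inequalities in product spaces. \emph{Invent. Math.} 126, 1996.
\bibitem[Tro12]{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
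\bibitem[YLP14]{YLP14} S.-Y.~Yun, M.~Lelarge and A.~Prouti\`ere. Streaming, memory limited algorithms for community detection. \emph{NeurIPS}, 2014.
\end{thebibliography}

\appendix

\section{Standard Inequalities}
All dimensions and index sets below have size $n^{O(1)}$.
\begin{itemize}
\item[(F1)] \emph{Bernstein} \cite{Tro12}. Let $M_i$ be independent centered matrices, or scalars, with $\|M_i\|\le b$. Suppose $\|\sum\E M_iM_i^\top\|\le V$ and $\|\sum\E M_i^\top M_i\|\le V$. Then $\|\sum M_i\|\le\sqrt V\log n+b\log^2n$ w.o.p.
\item[(F2)] \emph{Matrix Chernoff} \cite{Tro12}. Let $M_i\succeq0$ be independent, with $\|M_i\|\le b$ and $\|\sum\E M_i\|\le t$. For $\epsilon\in(0,1)$, $\PP(\|\sum M_i\|>(1+\epsilon)t)\le n^{O(1)}e^{-\epsilon^2t/(3b)}$.
\item[(F3)] \emph{Talagrand} \cite{Tal96}. If $\xi$ is a sum of independent centered vectors of norm at most $b$, then
\[
\PP\big(\big||\xi|-\E|\xi|\big|>t\big)\le C\exp\Big(-\frac{t^2}{C(\|\Cov\xi\|+b\,\E|\xi|+bt)}\Big)
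\]
for an absolute constant $C$. In particular, if $b$ and $\|\Cov\xi\|$ are $O(n^{-c})$ and $\E|\xi|^2=O(1)$, then $|\xi|^2=\E|\xi|^2+O(n^{-c})$ w.o.p., with a smaller $c$.
\item[(F4)] \emph{Hypercontractivity} \cite[Chapter 9]{OD14}. A polynomial of bounded degree in independent uniform signs, with variance $O(n^{-c})$, is within $1$ of its mean w.o.p.
\item[(F5)] \emph{Similarity matrices} (\cite{LKC20}; see also \cite[Appendix C]{GJ23}). If hyperedges appear independently with probabilities at most $p$, and $nN_2p\ge\log n$, then $\|W-\E W\|=O(\sqrt{nN_2p})$ w.h.p.
\item[(F6)] \emph{Entropy inequality.} For laws $\mu,\pi$ on a finite set and any function $g$, $\E_\mu g\le\KL(\mu\|\pi)+\log\E_\pi e^g$.
\end{itemize}
Events of probability $n^{-\omega(1)}$ can be ignored in expectations of polynomially bounded variables. Also, if an event holds w.o.p., then w.o.p.\ its conditional probability given any other variable is $1-n^{-\omega(1)}$, by Markov's inequality.

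\section{Proofs from Section \ref{sec:upper}: Analysis of the Summaries}
\begin{proof}[Proof of Lemma \ref{lem:decode}]
Fix $\sigma$. The pilots in $G$ form an HSBM with probabilities $\eta p$ and $\eta q$. Off the diagonal, the matrix in Step 1 has mean $c_1\sigma_u\sigma_v$, where $c_1=\eta\frac{p-q}2\binom{n/2-2}{d-2}$. By (F5), it is therefore a rank-one matrix with right singular vector $\sigma/\sqrt n$ and singular value $\Theta(aN)=\Theta(\sqrt{\lambda_1\log n})$, plus an error of norm $O(\sqrt{\lambda_1})$, w.h.p. Its top right singular vector is thus within $o(1)$ of $\pm\sigma/\sqrt n$. Step 2 is odd in $\tau$, so we may assume that $\tau$ and $\sigma$ differ in $o(n)$ places.

Fix $v$. The statistic in Step 2 is $\sum_{e\ni v}(G_e-q-a)h_e(\tau)$, where $h_e(\tau)=\sum_{S\in\cS_e,\,S\ni v}\tau_{S\setminus v}$. Put $F'=(1-\eta)2^{d-2}F$. We claim that w.o.p.
\begin{equation}\label{eq:moments}
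\sigma_v\sum_{e\ni v}(p_e^\sigma-q-a)h_e(\sigma)=(F'+o(1))aN,\qquad\sum_{e\ni v}h_e(\sigma)^2=(F'+o(1))N .
\end{equation}
Each $\cS_e$ is a copy of one permutation-invariant random family of subsets of $[d]$. The expected number of its members containing $v$ is $F'$. Expand both sums in \eqref{eq:moments}, using \eqref{eq:fourier}, into terms $\sigma_S\sigma_{S'}$ with $S,S'$ even. In expectation, the terms with $S=S'$ give the stated main terms. If $S\ne S'$, then $S\triangle S'$ contains a vertex other than $v$. Since $\sigma$ is balanced, such a term averages to $O(1/n)$ over the ordered choices of $e\setminus v$. So \eqref{eq:moments} holds in expectation.

The randomness attached to a hyperedge affects one summand. In the counting construction, each of the $O(n^{j-1})$ selections of a set through $v$ affects $N_j$ summands. The bounded differences inequality now proves \eqref{eq:moments}. Replacing $h_e(\sigma)$ by $h_e(\tau)$ changes only $o(N)$ summands, so \eqref{eq:moments} also holds for $h_e(\tau)$.

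Condition on the randomness of the construction and on the pilots in $G$. This fixes $\tau$ and leaves the other $G_e$ independent, with variances $(1+o(1))\varsigma^2$. Since $a/\varsigma^2\to0$, Bernstein's inequality and \eqref{eq:fourier} give
\[
\PP(\hat\sigma_v\neq\sigma_v)\le\exp\Big(-(1+o(1))\frac{F'a^2N}{2\varsigma^2}\Big)=n^{-(1-\eta)IF+o(1)} .
\]
A union bound over $v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:size}]
\emph{Counting.} Let $|S|=k\le j$. Since $aN_k=o(\sqrt{\lambda_k})$, (F1) shows that $W_S$ is w.o.p.\ within $2\sqrt{\lambda_k}\log n$ of the known number $q\,|\{e:S\in\cS_e\}|$. It is therefore enough to store $W_S$ modulo $\lceil5\sqrt{\lambda_k}\log n\rceil$. This takes $(\frac{\nu-k}2+o(1))\log_2n$ bits. The entries of $W^0$ are stored in the same way. Use a fixed budget of $(f+\eta)\binom nj$ counters for the selected $j$-sets, which suffices w.h.p. There are $O(n^{j-2})$ smaller even sets and $O(\eta n^2)$ stored entries of $W^0$. This is a linear sketch of the claimed size.

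\emph{Listing.} Assign each $S\in\cS_e$ to one member of $\cT_e$ that contains it. Tag each member with the subsets assigned to it; there are $O(1)$ possible tags. For each $k$, store the multiset of tagged $k$-sets contributed by the non-pilot hyperedges of $G$. These multisets determine all the $W_S$. By Chebyshev's inequality, the $k$-th one w.h.p.\ has at most
\[
m_k=\big\lceil\big(\E|\{T\in\cT:|T|=k\}|+\eta\big)m\big\rceil
\]
elements. The number of such multisets is at most $\binom{O(n^k)+m_k}{m_k}$, whose binary logarithm is at most $m_k\big((k-\nu)_+\log_2n+O(1)\big)$. Store $W^0$ in the same way, as a multiset of at most $2\eta\binom d2m$ pairs. If any cap is exceeded, the summary takes a single absorbing value. It is updatable and has the claimed size.
\end{proof}

\section{Proofs from Section \ref{sec:lower}: From Posterior Means to Exact Recovery}
We identify a vector $y=(y_T)$ with the multilinear polynomial $y(\tau)=\sum_Ty_T\tau_T$, and put $\tilde y_T=y_T/|T|$. For a function $g$ on $\{\pm1\}^n$, let $\partial_ig=\frac12(g|_{\tau_i=1}-g|_{\tau_i=-1})$, $\nabla g=(\partial_ig)_i$ and $\nabla^2g=(\partial_i\partial_{i'}g)_{i,i'}$. For uniform $\tau$, Fourier expansion gives
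\begin{equation}\label{eq:parts}
\E[y\,g]=\E\ip{\nabla\tilde y}{\nabla g},\qquad\qquad\Var g\le\E|\nabla g|^2 .
\end{equation}
Call $y$ \emph{flat at $\tau$} if $\max_i|\partial_iy(\tau)|$ and $\|\nabla^2y(\tau)\|$ are at most $n^{-c}$, and the same holds for $\tilde y$.

\begin{lemma}\label{lem:typical}
We have $\|\Cov x_v\|=O(1/n)$. For each fixed $\tau$, the following hold w.o.p.\ over $(R,X)$.
\begin{itemize}
\item[(a)] For all $u\ne v$ and even $k$, $|x_v^{(k)}|^2=w_k+o(1)$ and $|x_u-x_v|^2=2+o(1)$.
\item[(b)] The matrix with rows $x_1,\dots,x_n$ has norm $O(\log n)$.
\item[(c)] Every $x_v$ is flat at $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $x_v$ is a sum of independent centered vectors indexed by $e\ni v$, each of norm $O(\lambda_1^{-1/2})$. By Cauchy--Schwarz,
\[
\E\ip y{x_v}^2\le\frac1{2^{d-2}N}\sum_{e\ni v}\Big(\sum_{T\subseteq e\setminus v}y_T\Big)^2\le\frac1N\sum_TN_{|T|+1}\,y_T^2=O(|y|^2/n).
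\]
Also $\E\ip{x_u}{x_v}=O(N_2/N)=O(1/n)$, since only hyperedges through both vertices contribute. Now (F3) gives (a).

The matrices in (b) and (c) have the form $\sum_eZ_eM_e$, where $M_e$ has $O(1)$ nonzero entries, each of size $O(N^{-1/2})$. A given row or column is used by $O(N)$ hyperedges in (b), and by $O(N/n)$ hyperedges in (c). So (F1) applies with $b=O(\lambda_1^{-1/2})$, and with $V=O(1)$ and $V=O(1/n)$ respectively. The first derivatives in (c) are scalar sums with the same $b$ and $V=O(1/n)$.
\end{proof}

\begin{lemma}[\textbf{Gaussian comparison}]\label{lem:compare}
Let $\tau$ be uniform on $\{\pm1\}^n$. Let $(y_z)$ be $n^{O(1)}$ fixed polynomials of degree less than $d$, with no constant term and $|y_z|^2=O(\log n)$, that are w.o.p.\ all flat at $\tau$. Let $(\Gamma_z)$ be a centered Gaussian vector whose covariance $\Sigma$ satisfies, uniformly,
\[
\Sigma_{zz}=|y_z|^2+o(\log n),\qquad\qquad\Sigma_{zz'}\ge\ip{y_z}{y_{z'}}-o(\log n).
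\]
Then $\log\sum_ze^{y_z(\tau)}\ge\E\log\sum_ze^{\Gamma_z}-o(\log n)$ w.h.p.
\end{lemma}

\begin{proof}
Let $C_{zz'}=\ip{\nabla\tilde y_z}{\nabla y_{z'}}$. By \eqref{eq:parts}, its mean is $\ip{y_z}{y_{z'}}$. The product rule $\partial_i(gh)=g\,\partial_ih+h\,\partial_ig-2\tau_i\,\partial_ig\,\partial_ih$ gives
\[
|\nabla C_{zz'}|\le\|\nabla^2y_{z'}\|\,|\nabla\tilde y_z|+\|\nabla^2\tilde y_z\|\big(|\nabla y_{z'}|+2\|\nabla^2y_{z'}\|_F\big).
\]
The gradients and the Frobenius norm here have second moments $O(\log n)$. Flatness and \eqref{eq:parts} therefore give $\Var C_{zz'}=O(n^{-c})$. The same argument applies to $|\nabla y_z|^2$ and $|\nabla\tilde y_z|^2$. By (F4), there is an event of overwhelming probability on which all $y_z$ are flat and, for all $z,z'$,
\begin{equation}\label{eq:good}
|C_{zz'}-\ip{y_z}{y_{z'}}|\le1,\qquad\qquad|\nabla y_z|^2+|\nabla\tilde y_z|^2=O(\log n).
\end{equation}

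Take $\Gamma$ independent of $\tau$. Let $\psi(t)=\E\log\sum_z\exp(\sqrt t\,y_z+\sqrt{1-t}\,\Gamma_z)$, and let $\pi_z$ be the summands normalized to sum to one. Let $\tau_i$ range over the interval $[-1,1]$. Then $\partial_i\pi_z$ is the average of the ordinary derivative of $\pi_z$ over this interval. On the good event, every weight varies there by a factor $1+O(n^{-c})$. Hence
\[
\partial_i\pi_z=\sqrt t\,\pi_z\Big(\partial_iy_z-\sum_{z'}\pi_{z'}\partial_iy_{z'}\Big)+O(n^{-c})\,\pi_z\Big(|\partial_iy_z|+\sum_{z'}\pi_{z'}|\partial_iy_{z'}|\Big).
\]
Insert this into $\E[y_z\pi_z]=\E\ip{\nabla\tilde y_z}{\nabla\pi_z}$ and sum over $z$. By \eqref{eq:good} and Cauchy--Schwarz, the error terms total $O(n^{-c}\log n)$. The bad event is negligible because $0\le\pi_z\le1$. Using Gaussian integration by parts for $\E[\Gamma_z\pi_z]$, we obtain
\[
\psi'(t)=\frac12\E\Big[\sum_z\pi_z(C_{zz}-\Sigma_{zz})-\sum_{z,z'}\pi_z\pi_{z'}(C_{zz'}-\Sigma_{zz'})\Big]+\frac{o(1)}{\sqrt t}\ \ge\ -o(\log n)-\frac{o(1)}{\sqrt t}.
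\]
Thus $\psi(1)\ge\psi(0)-o(\log n)$.

Finally, let $g=\log\sum_ze^{y_z}$. On the good event, the same averaging gives $|\partial_ig|\le2\sum_z\pi_z|\partial_iy_z|$, with the weights at $t=1$. So $|\nabla g|^2=O(\log n)$ there, and $\Var g=O(\log n)$ by \eqref{eq:parts}. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduce}]
\emph{Step 1: competing labelings.} For $\sigma_u=1$ and $\sigma_v=-1$, let $\sigma^{uv}$ be $\sigma$ with these two labels exchanged. In the construction of $G$ from $\sigma$, keep the law of $(R,G\cap R)$, but give each $e\notin R$ the probability $q+(p_e^{\sigma^{uv}}-p_e^\sigma)/(1-r)$. This lies in $(0,1)$ for large $n$, and the resulting $G$ has the law of the HSBM with labels $\sigma^{uv}$. The likelihood ratio of this change is
\[
L_{uv}(X)=\prod_e(1+\delta_eZ_e),\qquad\qquad\delta_e=\frac{p_e^{\sigma^{uv}}-p_e^\sigma}{(1-r)\varsigma}.
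\]
The estimator is a function of $(Y,G\cap R)$, and $G\cap R$ is independent of $X$ given $(\sigma,R)$. Writing $\PP_\sigma$ for probability given the labels, we get
\[
\PP_{\sigma^{uv}}(\hat\sigma\in\{\pm\sigma\})=\E_\sigma\big[\one\{\hat\sigma\in\{\pm\sigma\}\}\,\E_\mu L_{uv}\big].
\]
Sum over $u,v$ and average over $\sigma$. For each fixed $\sigma'$ we have $\sum_\sigma\PP_{\sigma'}(\hat\sigma\in\{\pm\sigma\})\le2$. Therefore
\[
\E\big[\one\{\hat\sigma\in\{\pm\sigma\}\}\,\cL\big]\le2,\qquad\text{where}\quad\cL=\sum_{\sigma_u=1,\ \sigma_v=-1}\E_\mu L_{uv}.
\]
It suffices to show that $\cL\to\infty$ in probability.

\emph{Step 2: independent signs.} Fix $\rho\in(\rho_0,1/I)$ and $\alpha\in(\max\{I\rho,1/2\},1)$. Generate $\sigma$ as follows, independently of $(R,X)$. Choose uniformly random disjoint sets $A_+,A_-$ of size $\lceil n^\alpha\rceil$, and an independent uniform $\tau\in\{\pm1\}^n$. Overwrite $\tau$ by $\pm1$ on $A_\pm$. Then balance the vector by flipping uniformly chosen coordinates of the majority sign outside $A_+\cup A_-$. By symmetry the result $\sigma$ is uniform among balanced vectors. W.h.p.\ it differs from $\tau$ in $O(n^\alpha)$ places, and we assume this.

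Let $\theta=2a\sqrt{2^{d-2}N}/((1-r)\varsigma)$, so that $\theta^2=(8I+o(1))\log n$. For $u\in A_+$ and $v\in A_-$, we claim that w.o.p.\ over $(R,X)$,
\begin{equation}\label{eq:llr}
\log L_{uv}(X)=\theta\,x_v(\tau)-\theta\,x_u(\tau)-\theta^2+o(1).
\end{equation}
Indeed, $|\delta_eZ_e|=O(n^{-c})$, so $\log L_{uv}=\sum\delta_eZ_e-(\frac12+O(n^{-c}))\sum\delta_e^2Z_e^2$. By \eqref{eq:fourier} and balance, $\sum\delta_e^2=2\theta^2(1+O(1/n))$. Hence (F1) gives $\sum\delta_e^2Z_e^2=2\theta^2+o(1)$ w.o.p. Again by \eqref{eq:fourier}, the coefficients of $Z_e$ in $\sum\delta_eZ_e$ and in $\theta x_v(\tau)-\theta x_u(\tau)$ agree for all but $O(Nn^{\alpha-1})$ hyperedges. All these coefficients are $O(a/\varsigma)$. The difference of the two sums thus has variance $O(n^{-c})$, and (F1) proves \eqref{eq:llr}.

\emph{Step 3: choosing vertices.} Call $v$ \emph{light} if $|\bar x_v|^2\le\rho$. W.h.p., a fraction at least $1-\rho_0/\rho$ of all vertices are light. So each of $A_\pm$ contains $\Omega(n^\alpha)$ light vertices w.h.p. By Lemma \ref{lem:typical}(b) and convexity, the Gram matrix of the $\bar x_v$ has norm $O(\log^2n)$ w.h.p. For each $v$, there are then only $O(\log^6n)$ vertices $v'$ with $|\ip{\bar x_v}{\bar x_{v'}}|>1/\log n$. Choosing greedily and alternately from $A_+$ and $A_-$, we find sets $V_\pm\subseteq A_\pm$ of $n^{\alpha-o(1)}$ light vertices such that
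\[
|\ip{\bar x_v}{\bar x_{v'}}|\le1/\log n\qquad\text{for all distinct }v,v'\in V_+\cup V_- .
\]
These sets depend only on $(Y,A_+,A_-)$.

\emph{Step 4: posterior samples.} Let $K=\lceil ne^{2\theta^2}\rceil=n^{O(1)}$. Given $Y$, draw independent samples $X^z\sim\mu$ for all $z=(u,v,k)\in[n]^2\times[K]$. Each pair $(R,X^z)$ has the law of $(R,X)$ and is independent of $(\sigma,\tau,A_\pm)$. So Lemma \ref{lem:typical} and \eqref{eq:llr} hold w.o.p.\ for all samples at once. For two different samples $X',X''$, write
\[
\ip{x_v(X')}{x_{v'}(X'')}-\ip{\bar x_v}{\bar x_{v'}}=\ip{x_v(X')-\bar x_v}{x_{v'}(X'')}+\ip{\bar x_v}{x_{v'}(X'')-\bar x_{v'}} .
\]
By stability and a union bound, w.h.p.\ this is $o(1)$ for all such pairs and all $v,v'\in V_+\cup V_-$.

From now on $z=(u,v,k)$ ranges over $V_+\times V_-\times[K]$. Put $y_z=\theta\,(x_v(X^z)-x_u(X^z))$. We have shown that w.h.p.\ $|y_z|^2=2\theta^2+o(\log n)$ and, for $z\ne z'=(u',v',k')$,
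\[
\ip{y_z}{y_{z'}}\le\rho\,\theta^2\big(\one\{u=u'\}+\one\{v=v'\}\big)+o(\log n).
\]
Condition on $Y$, the samples and $A_\pm$. Then $\tau$ is still uniform, and w.h.p.\ the conditioning is such that all $y_z$ are flat at $\tau$ w.o.p. Lemma \ref{lem:compare} thus applies with
\[
\Gamma_z=\theta\sqrt\rho\,(g_u+g_v)+\theta\sqrt{2(1-\rho)}\,g_z,
\]
where all the $g$'s are independent standard Gaussians.

To bound $\E\log\sum_ze^{\Gamma_z}$ from below, keep only the pair $(u,v)$ that maximizes $g_u+g_v$. The maximum has mean $(2+o(1))\sqrt{2\alpha\log n}$. For this pair, Chebyshev's inequality shows that $\sum_k\exp(\theta\sqrt{2(1-\rho)}\,g_z)\ge\frac12Ke^{(1-\rho)\theta^2}$ with probability at least $1-4/n$. On the remaining event, bound the sum below by its first term. This gives
\[
\E\log\sum_ze^{\Gamma_z}\ge2\theta\sqrt{2\rho\alpha\log n}+\log K+(1-\rho)\theta^2-o(\log n).
\]
Let $\hat\cL=K^{-1}\sum_zL_{uv}(X^z)$. By \eqref{eq:llr} and Lemma \ref{lem:compare}, w.h.p.
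\[
\log\hat\cL\ge2\theta\sqrt{2\rho\alpha\log n}-\rho\,\theta^2-o(\log n)=8\big(\sqrt{I\rho\alpha}-I\rho-o(1)\big)\log n .
\]
Since $\alpha>I\rho$, we get $\hat\cL\ge n^c$ w.h.p. The expectation of $\hat\cL$ over the samples is at most $\cL$. By Markov's inequality, $\cL\ge\hat\cL/\log n$ w.h.p., so $\cL\to\infty$ in probability.
\end{proof}

\section{Proofs from Section \ref{sec:lower}: The Listing Regime}
\begin{proof}[Proof of Proposition \ref{prop:list}]
\emph{Step 1: a stable view.} Start from the partition of the values of $(R,X)$ given by $(R,\Phi(X))$. Suppose that some cell has a vertex $v$ and a unit vector $y$ for which the event $\ip{x_v-\bar x_v}y>1/\log n$ has conditional probability $b\ge e^{-\log^2n}$. Here $\bar x_v$ is the mean on that cell, so $b<1$. Split the cell along this event, and repeat for as long as possible. The process ends because the space is finite. Let $Y$ be the final cell containing $(R,X)$. It is a stable view.

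Consider one split of a cell of probability $P$. It raises the entropy of the partition by at most $Pb(1+\log(1/b))\le2Pb\log^2n$. It raises $\E\sum_v|\bar x_v|^2$ by at least $Pb/\log^2n$. The last quantity never exceeds $n$. Hence the conditional entropy of $Y$ given $(R,\Phi(X))$ is at most $2n\log^4n=o(m)$.

Let $\mu_0$ be the law of $X$ given $R$. Since $\mu$ is $\mu_0$ conditioned on a cell,
\[
\KL(\mu\|\mu_0)=\log\frac1{\PP(\Phi(X)\mid R)}+\log\frac1{\PP(Y\mid R,\Phi(X))},
\]
with the probabilities evaluated at the observed values. The first term exceeds $s\log2+\log n$ with probability at most $1/n$. The second has mean $o(m)$. Thus, w.h.p.,
\begin{equation}\label{eq:kl}
\KL(\mu\|\mu_0)\le s\log2+o(m).
\end{equation}

\emph{Step 2: $\rho(Y)$ as an overlap.} For $e\in\cE$, let $\cT_e(X)$ consist of all subsets of $e$ of size at most $\nu$, together with the intersections $e\cap e'$, $e'\in X$, of size greater than $\nu$. Let $X,X'$ be independent samples from $\mu$. We claim that w.h.p.
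\begin{equation}\label{eq:overlap}
\rho(Y)\le\frac1m\,\E_{\mu\otimes\mu}\sum_{e\in X'}\gain(\cT_e(X))+o(1).
\end{equation}
W.h.p., the expected number of hyperedges under $\mu$ is $(1+o(1))m$. So the even sets of size at most $\nu$ contribute $w_{\le\nu}+o(1)$ to the right side. By Lemma \ref{lem:typical}(a) and Jensen's inequality, the parts $\bar x_v^{(k)}$ with $k\le\nu$ contribute at most $w_{\le\nu}+o(1)$ to the left side.

Now let $k>\nu$ be even, so that $\lambda_k\to0$, and put $X_S=\sum_{e\supseteq S}X_e$. Since $q\to0$, we have $nN\varsigma^2=(1+o(1))dm$. Also, $\varsigma Z_S$ is $X_S$ minus a number in $[0,\lambda_k]$ that depends only on $R$. Therefore
\[
\frac1n\sum_v|\bar x_v^{(k)}|^2\le\frac{(1+o(1))\,k}{d2^{d-2}m}\sum_{|S|=k}\big(\E_{\mu\otimes\mu}X_SX'_S+\lambda_k^2\big).
\]
Here $\binom nk\lambda_k^2=o(m)$. Write $X_S=\one\{X_S\ge1\}+(X_S-1)_+$. Unconditionally, $\E(X_S-1)_+^2\le\lambda_k^2$ and $\E(X'_S)^2\le2\lambda_k$. By Cauchy--Schwarz, $\E\sum_S(X_S-1)_+X'_S=o(m)$, so this part is $o(m)$ w.h.p. What remains is
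\[
\sum_{|S|=k}\one\{X_S\ge1\}X'_S=\sum_{e\in X'}|\{S\subseteq e:\ |S|=k,\ S\text{ is covered by }\cT_e(X)\}| .
\]
Summing over $k$ proves \eqref{eq:overlap}.

\emph{Step 3: the price of overlap.} Fix $X$ and put $t_e=(A\gain(\cT_e(X))-A')\log n$. By hypothesis, $e^{t_e}\le n^{\cost(\cT_e(X))}$. Applying (F6) to $X'$ gives
\begin{equation}\label{eq:dv}
\E_{X'\sim\mu}\sum_{e\in X'}t_e\le\KL(\mu\|\mu_0)+q\sum_{e\in\cE}n^{\cost(\cT_e(X))}.
\end{equation}
Under the unconditional law of $X$, a given $T\subseteq e$ equals $e\cap e'$ for some $e'\in X$ with probability at most $qn^{d-|T|}=O(n^{\nu-|T|})$. These events are independent for distinct $T$, because they involve disjoint sets of hyperedges $e'$. Hence $\PP(\cT_e(X)=\cT)=O(n^{-\cost(\cT)})$ for each of the $O(1)$ families $\cT$. The last term of \eqref{eq:dv} thus has unconditional mean $O(m)$, and w.h.p.\ its mean under $\mu$ is $o(m\log n)$.

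Average \eqref{eq:dv} over $X\sim\mu$, divide by $m\log n$, and use \eqref{eq:kl} and \eqref{eq:overlap}. This gives $A\rho(Y)-A'\le s/(m\log_2n)+o(1)$ w.h.p.
\end{proof}

\section{Proofs from Section \ref{sec:lower}: The Counting Regime}
Let $\one_S\in\mathbb R^\cE$ be the indicator of the hyperedges containing $S$, so that $Z_S=\ip{\one_S}Z$. Let $\Pi_k$ be the orthogonal projection onto the span of $\{\one_S:|S|=k\}$. By symmetry its diagonal entries all equal one number $\ell_k\le\binom nk/\binom nd$, and no entry exceeds $\ell_k$ in absolute value. Note that $\ell_k/\varsigma^2=O(1/\lambda_k)$. For $P\subseteq\cE$, let $D_P$ be the projection onto the coordinates in $P$.

In the next two lemmas $R$ is fixed, and all error terms are uniform in $R$.

\begin{lemma}\label{lem:info}
Let $P\subseteq\cE\setminus R$, let $Y'$ be any function of $X$, and let $U=\E[D_PZ\mid Y']$. If $\Lambda\ge\max\{\|\Pi_kD_P\Pi_k\|,\ \log^7n/\lambda_k\}$, then
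\[
\MI(X\cap P;Y')\ge\Big(\frac12-o(1)\Big)\frac{\E|\Pi_kU|^2}\Lambda-n^{-\omega(1)} .
\]
\end{lemma}

\begin{proof}
Put $y=\Pi_kU/\Lambda$. The coordinate $(\Pi_kD_PZ)_e$ is a sum of independent centered terms bounded by $\ell_k/\varsigma$. Its variance is $(\Pi_kD_P\Pi_k)_{ee}\le\Lambda\ell_k$. For $t=\log^3n/(\varsigma\Lambda)$, both $t\ell_k/\varsigma$ and $t^2\Lambda\ell_k$ are $O(1/\log n)$. Hence $\E\exp(\pm t(\Pi_kD_PZ)_e)\le2$. Jensen's inequality gives $\E\exp(\pm y_e\log^3n/\varsigma)\le2$, so $\max_e|y_e|\le\varsigma/\log n$ w.o.p.

For a real number $b$ with $|b|\le\varsigma/\log n$, we have $|bZ_e|\le1/\log n$ and thus $\log\E e^{bZ_e}\le(\frac12+o(1))b^2$. Fix a value of $Y'$ for which $\max_e|y_e|\le\varsigma/\log n$, and apply (F6) to the function $\ip y{D_PZ}$. The divergence of the conditional law of $X\cap P$ from its prior is at least
\[
\ip yU-\Big(\frac12+o(1)\Big)|D_Py|^2\ge\frac{|\Pi_kU|^2}\Lambda-\Big(\frac12+o(1)\Big)\Lambda|y|^2=\Big(\frac12-o(1)\Big)\frac{|\Pi_kU|^2}\Lambda .
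\]
Now average over $Y'$.
\end{proof}

Let $M=\lceil\log^5n\rceil$, $J=\lfloor\lambda_j/(M\log^7n)\rfloor$ and $\Lambda_0=(1+1/\log n)/(MJ)$.

\begin{lemma}[\textbf{Half a bit per scale}]\label{lem:scales}
Let $P\subseteq\cE\setminus R$ be a disjoint union of cells $C_1,\dots,C_J$ with $\|\Pi_jD_{C_i}\Pi_j\|\le\Lambda_0$. Let $\Phi$ be updatable of size $s\le fB_j$, and let $U=\E[D_PZ\mid\Phi(X\cap P)]$. Then
\[
\E|\Pi_jU|^2\le\frac{f+o(1)}M\binom nj .
\]
\end{lemma}

\begin{proof}
Write $X_i=X\cap C_i$, with $X_i=\emptyset$ for $i>J$, and let $\Phi_t=\Phi(X_1\cup\dots\cup X_t)$. Put $g=\Pi_jU$ and $g_t=\E[g\mid X_1,\dots,X_t]$. By \eqref{eq:update} and the independence of the cells, $g_t$ is a function of $\Phi_t$.

For $i\le t$, let $U_{i,t}=\E[D_{C_i}Z\mid X_1,\dots,X_{i-1},\Phi_t]$. The vector $g_t-g_{i-1}$ is a function of these conditioning variables and lies in the range of $\Pi_j$. Moreover $g_{i-1}$ is independent of $X_i$. Hence
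\[
\E\ip g{D_{C_i}Z}=\E\ip{g_t-g_{i-1}}{D_{C_i}Z}=\E\ip{g_t-g_{i-1}}{\Pi_jU_{i,t}} .
\]
Fix a lag $h\ge1$, set $t=i+h-1$, and sum over $i\le J$. The left sides sum to $\E|g|^2$. Each increment of the martingale $(g_t)$ lies in at most $h$ of the windows, so $\sum_i\E|g_{i+h-1}-g_{i-1}|^2\le h\,\E|g|^2$. Cauchy--Schwarz gives
\begin{equation}\label{eq:lag}
\sum_{i\le J}\E|\Pi_jU_{i,i+h-1}|^2\ge\frac{\E|g|^2}h .
\end{equation}

For every $t$, the chain rule gives $\sum_{i\le t}\MI(X_i;\Phi_t\mid X_1,\dots,X_{i-1})\le s\log2$. By independence, the $i$-th term equals $\MI(X_i;X_1,\dots,X_{i-1},\Phi_t)$, and Lemma \ref{lem:info} applies to it with $\Lambda=\Lambda_0$. Let $H=\lfloor J/\log n\rfloor$. Sum over $t\le J+H$ and keep only the lags $h\le H$. By \eqref{eq:lag},
\[
(J+H)\,s\log2\ge\Big(\frac12-o(1)\Big)MJ\;\E|g|^2\sum_{h\le H}\frac1h-o(1).
\]
Finally, $H=o(J)$ and $\sum_{h\le H}1/h=(\nu-j+o(1))\log n$, while $s\log2\le f\frac{\nu-j}2\binom nj\log n$.
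\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
\emph{Step 1: the view.} Assign each $e\in\cE$ independently to one of $MJ$ cells, uniformly at random, and group the cells into $M$ blocks $P_1,\dots,P_M$ of $J$ cells each. Apply (F2) with $b=\ell_j$, $t=1/(MJ)$ and $\epsilon=1/\log n$. It shows that w.h.p.\ every cell $C$ has $\|\Pi_jD_C\Pi_j\|\le\Lambda_0$. Also, w.h.p.\ every block has at most $(1+o(1))N/M$ elements through each vertex. Fix an assignment with both properties. Deleting $R$ from the cells preserves them.

Let $Y_b=(R\cap P_b,\Phi(X\cap P_b))$ and $Y=(Y_1,\dots,Y_M)$. Applying \eqref{eq:update} to one block at a time shows that $Y$ determines $\Phi(X)$, so $Y$ is a view. The $Y_b$ are independent, and the blocks of $X$ are independent under $\mu$. Write $x_v=\sum_bx_{v,b}$ and $\bar x_v=\sum_b\bar x_{v,b}$ for the corresponding decompositions.

\emph{Step 2: stability.} By (F3), $|x_{v,b}|^2\le2/M$ w.o.p. Let $\hat x_{v,b}$ equal $x_{v,b}$ on this event and $0$ otherwise. The matrices $Q_b=\E[\hat x_{v,b}\hat x_{v,b}^\top\mid Y_b]$ are independent and positive semidefinite, with norm at most $2/M$. Also $\|\sum_b\E Q_b\|\le\|\Cov x_v\|=O(1/n)$. By (F1), $\|\sum_bQ_b\|=O(\log^2n/M)$ w.o.p.

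For any unit vector $y$, the variable $\sum_b\ip y{\hat x_{v,b}-\E_\mu\hat x_{v,b}}$ is then, under $\mu$, a sum of independent centered terms of size $O(M^{-1/2})$, with total variance $O(\log^2n/M)$. By (F1) it is $O(\log^2n/\sqrt M)=o(1)$, except with $\mu$-probability $n^{-\omega(1)}$. W.o.p.\ over $Y$, the truncation changes probabilities and means under $\mu$ by $n^{-\omega(1)}$. So $Y$ is stable.

\emph{Step 3: concentration of $\rho(Y)$.} The vectors $\bar x_{v,b}$ are independent and centered, and $\Cov\bar x_v\preceq\Cov x_v$. Hence
\[
\Var|\bar x_v|^2\le\sum_b\E|\bar x_{v,b}|^4+2\|\Cov\bar x_v\|_F^2=O(1/M)+O(1/n).
\]
So $\rho(Y)=\E\rho(Y)+o(1)$ w.h.p.

\emph{Step 4: the mean of $\rho(Y)$.} Let $U_b=\E[D_{P_b}Z\mid Y_b]$ and $\Xi=\sum_b\E U_bU_b^\top$, so that $0\preceq\Xi\preceq\mathrm{Id}$. Since $k\binom nkN_k=2^{d-2}nNw_k$, we have
\[
\E\rho(Y)=\sum_{k\text{ even}}w_kf_k,\qquad\text{where}\quad f_k=\frac1{N_k\binom nk}\sum_{|S|=k}\one_S^\top\Xi\,\one_S\le1 .
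\]
The Gram matrix of $\{\one_S:|S|=k\}$ has diagonal entries $N_k$, and its $(S,S')$ entry is $O(N_kn^{-|S'\setminus S|})$. Its squared Frobenius distance from $N_k\,\mathrm{Id}$ is therefore $O(N_k^2\binom nk/n)$. It has the same nonzero eigenvalues as $\sum_S\one_S\one_S^\top$. So $\sum_S\one_S\one_S^\top-N_k\Pi_k$ has trace norm $O(N_k\binom nkn^{-1/2})$, and
\[
f_k\le\frac{\tr(\Pi_k\Xi)}{\binom nk}+o(1)=\frac1{\binom nk}\sum_b\E|\Pi_kU_b|^2+o(1).
\]
For $k=j$, condition on $R$ and apply Lemma \ref{lem:scales} to each $P_b\setminus R$. This gives $f_j\le f+o(1)$.

For $k>j$, condition on $R$ and apply Lemma \ref{lem:info} to $P_b\setminus R$, with $Y'=\Phi(X\cap P_b)$ and $\Lambda=\max\{1,\log^7n/\lambda_k\}$. The mutual information is $O(n^j\log n)$, so
\[
f_k\le\frac{n^j(\log n)^{O(1)}}{\min\{n^k,n^\nu\}}+o(1)=o(1).
\]
Using $f_k\le1$ for $k<j$, we conclude that $\E\rho(Y)\le w_{\le j-2}+fw_j+o(1)$.
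\end{proof}

\end{document}
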